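\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath}

\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\one{\mathbf{1}}
\def\conv{\mathop{\rm conv}}
\def\proof{\par\noindent\textit{Proof.} }
\def\eop{\hfill$\Box$\bigskip}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Memory lower bounds for impulse control problems with functional constraints and an unspecified initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
For impulse control of a flow with $N$ nonnegative total cost criteria, Piunovskiy and Zhang proved under compactness-continuity conditions that a stationary strategy is optimal when the initial state is fixed. We determine how much memory is needed when it is not fixed. A single randomized controller, which observes the current state, the number of past impulses and one of $M$ internal modes, must meet all the budgets up to a factor $K$ from every feasible initial state. For $1<K\le N/300$, the number of modes needed in the worst case is $(K/(K-1))^{\Theta(N)}$. The lower bound holds for the translation flow on a half-line, with one type of impulse and smooth data. Even if every state is strictly feasible, more than $\frac13\exp\{cN/(K\log^2(32K))\}$ modes may be necessary, where $c>0$ is an absolute constant.

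\bigskip

\section{Introduction}

Impulse control problems with functional constraints are usually treated by linear programming. For a deterministic system generated by a flow in a Borel space, with nonnegative total costs, this approach was justified by Piunovskiy and Zhang \cite{PZ}, who relied on the results of \cite{DHP} for Markov decision processes (MDPs). Under compactness-continuity conditions they proved that, for a given initial state, a randomized stationary strategy is optimal. A second linear program was studied in \cite{PZagg}. Optimal mixtures of finitely many deterministic stationary strategies were obtained for MDPs with an absorbing state in \cite{PZext}, and for discounted impulse control in \cite{PZdual}. In all these results the initial state or distribution is part of the data. Without constraints this is unnecessary, since one stationary strategy is then optimal for all initial states \cite{PPTZ}.

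It is well known that constraints destroy such uniformity. Haviv \cite{Haviv} showed that the optimal strategy of a constrained MDP can violate Bellman's principle. Constraints required to hold at all initial states were studied by dynamic programming in \cite{Chang,CB}. Gan and Mandal \cite{GM} imposed constraints on subprocesses and gave an example in which history-dependent strategies outperform both stationary and time-dependent ones. These works leave room for an approximately uniform version of the theorem in \cite{PZ}. Perhaps a short list of stationary strategies, or a controller with a small memory, serves all initial states once the budgets are relaxed by a constant factor. This looks especially plausible when the problem is strictly feasible at every state, because a controller that has forgotten its plan can then always begin a new one. We are not aware of published bounds that settle this question.

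We give two answers. Let $N$ be the number of criteria and $K$ the factor by which the budgets are relaxed. First, for $1<K\le N/300$ we show that the worst-case number of bits of memory is of the exact order
\[
N\ln\frac{K}{K-1}.
\]
The upper bound is attained by a lottery over a list of deterministic stationary strategies, each minimizing a weighted sum of the costs. The lower bound holds for controllers that may randomize, change mode at every impulse and count the impulses. In particular, every fixed factor $K$ requires exponentially many stationary strategies.

The second and main answer is that strict feasibility of all states helps very little. For such models, as soon as $N$ exceeds a large constant times $K\log^2(32K)$, we prove a lower bound of order $N/(K\log^2(32K))$ bits, against the upper bound $O(N/K)$ for $K\ge2$. Thus a number of modes polynomial in $N$ cannot guarantee a factor of smaller order than $N/\ln^3N$. The difficulty is that every state must now offer a feasible way out, and this way out tells the controller which criteria are in danger. We overcome it by spreading the danger over a sequence of hidden sets of criteria with geometrically decreasing weights.

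Several ingredients are borrowed. Approximating a convex Pareto set through a grid of weighted sums is a known technique, see \cite{DY}. The bound for $K$ close to $1$ uses the classical fact that a curved body is hard to approximate by polytopes, cf.\ \cite{BI}. Hiding a private set among shared ones is a familiar device in communication lower bounds for matchings, see e.g.\ \cite{AKLY}. The penalization step in the main proof follows the idea of Ekeland's variational principle \cite{Ekeland}.

Section \ref{sec2} describes the model and the controllers. In Section \ref{sec3} the problem is reduced to one on a finite network, and the basic building block is analysed. The bounds are stated and proved in Section \ref{sec4}, and Section \ref{sec5} concludes. The realization of a network by a smooth impulse control model is postponed to the appendix.

\section{Problem Statement}\label{sec2}

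Inequalities between vectors are componentwise. We write $\one$ for the vector of ones in $\RR^N$, $\one_S$ for the indicator vector of $S\subseteq\{1,\dots,N\}$, and $|y|:=\sum_jy_j$ for $y\in\RR^N_+:=[0,\infty)^N$. A $k$-set is a subset of $\{1,\dots,N\}$ with $k$ elements.

The model is that of \cite{PZ}. Its primitives, all measurable, are:
\begin{itemize}
\item a Borel state space $\bf X$ and a Borel space $\bf A$ of impulses;
\item a flow $\phi:{\bf X}\times[0,\infty)\to{\bf X}$, with $\phi(x,0)=x$ and $\phi(x,t+s)=\phi(\phi(x,s),t)$;
\item a jump mapping $l:{\bf X}\times{\bf A}\to{\bf X}$;
\item a vector of running cost rates $C^g:{\bf X}\to\RR^N_+$ and a vector of impulse costs $C^I:{\bf X}\times{\bf A}\to\RR_+^N$.
\end{itemize}
An action is a pair $b=(\theta,a)\in{\bf B}:=[0,\infty]\times{\bf A}$, meaning that the impulse $a$ is applied after waiting for the time $\theta$. At the state $x$ it costs
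\[
\bar C(x,b):=\int_0^\theta C^g(\phi(x,t))\,dt+\II\{\theta<\infty\}\,C^I(\phi(x,\theta),a).
\]
It leads to $l(\phi(x,\theta),a)$ if $\theta<\infty$, and to a costless absorbing state $\Delta$ if $\theta=\infty$. A strategy $\pi$ draws the $i$-th action $B_i$ from a stochastic kernel that may depend on the whole history $(X_0,B_1,\dots,X_{i-1})$. Its performance vector is
\[
{\cal V}(x,\pi):=E_x^\pi\Big[\sum_{i=1}^\infty\bar C(X_{i-1},B_i)\Big]\in[0,\infty]^N.
\]

The following is Condition 2.2 of \cite{PZ}.

\begin{condition}\label{cond}
The space $\bf A$ is compact, the mappings $l$ and $\phi$ are continuous, and all components of $C^g$ and $C^I$ are lower semicontinuous.
\end{condition}

We attach a positive budget to each criterion and rescale the costs so that all budgets equal $1$. For a problem with one objective and $J$ constraints, take $N=J+1$ and regard a target value of the objective as its budget. If only the constraints are of interest, take $N=J$.

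\begin{definition}
A state $x\in{\bf X}$ is feasible if ${\cal V}(x,\pi)\le\one$ for some strategy $\pi$. A model is everywhere strictly feasible if there is $\rho<1$ such that each $x\in{\bf X}$ has a strategy $\pi$ with ${\cal V}(x,\pi)\le\rho\one$.
\end{definition}

Under Condition \ref{cond}, \cite[Thm.~4.1]{PZ} implies that each feasible state $x$ has a stationary strategy $\pi$ with ${\cal V}(x,\pi)\le\one$. This strategy depends on $x$. The next definition allows us to measure that dependence.

\begin{definition}\label{defc}
\begin{itemize}
\item[(a)] A controller with $M$ modes is a sequence $\sigma=\{\sigma_i\}_{i=1}^\infty$ of stochastic kernels on ${\bf B}\times\{1,\dots,M\}$ given $({\bf X}\cup\{\Delta\})\times\{1,\dots,M\}$. At step $i$, the action and the next mode are drawn from $\sigma_i$, given the current state and mode. The performance vector from the initial state $x$ and initial mode $m$ is denoted by ${\cal V}(x,m,\sigma)$.
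\item[(b)] The controller is $K$-uniform if for every feasible state $x$ there is a probability vector $(\alpha_1,\dots,\alpha_M)$, depending on $x$, such that $\sum_m\alpha_m{\cal V}(x,m,\sigma)\le K\one$. Here $0\cdot\infty:=0$.
\item[(c)] ${\cal M}(N,K)$ is the least $M$ such that every model with $N$ criteria satisfying Condition \ref{cond} has a $K$-uniform controller with $M$ modes.
\end{itemize}
\end{definition}

Controllers with one mode are the randomized Markov strategies. A list of $M$ stationary strategies, one of which is selected by a lottery depending on the initial state, is a controller that never changes its mode.

Our examples belong to the following class, in which the only decision is when to intervene.

\begin{definition}
A model is elementary if ${\bf X}=[0,\infty)$, $\phi(x,t)=x+t$, $\bf A$ is a singleton, the mappings $l$, $C^g$ and $C^I$ are bounded and infinitely differentiable, and all components of $C^I$ are bounded away from zero.
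\end{definition}

Every elementary model satisfies Condition \ref{cond}.

\section{Reformulation as a problem on a finite network}\label{sec3}

In this section we introduce finite networks and describe a controller by the $M$ performance vectors that it produces at each node. We then exhibit a two-layer block on which any $M$ such vectors perform badly, unless $M$ is large.

\subsection{Networks and labellings}

A \emph{network} consists of nonempty finite layers of nodes $G_0=\{o\},G_1,\dots,G_H$. Each node $u\in G_h$ with $h\ge1$ has a nonempty finite set of arcs $(c,u')$, where $c\in\RR^N_+$ is the cost of the arc and $u'\in G_{h-1}$ is its head.

A \emph{plan} from $u$ is a probability distribution on the paths from $u$ to $o$. Its cost is the expected sum of the costs of the arcs. Let $r(u)$ be the least $r\ge0$ such that some plan from $u$ has cost at most $r\one$. The node $u$ is \emph{feasible} if $r(u)\le1$. An arc $(c,u')$ is \emph{safe} if some plan from $u'$ has cost at most $\one-c$. The network is \emph{safe} if every node other than $o$ has a safe arc. In that case all nodes are feasible.

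\begin{definition}
An $M$-labelling is a family of vectors $v(u,m)\in\RR_+^N$, indexed by the nodes $u$ and by $m=1,\dots,M$, such that $v(o,m)=0$ and, for $u\ne o$,
\begin{equation}\label{lab}
v(u,m)\in\conv\{c+v(u',m'):~(c,u')\mbox{ is an arc of }u,~1\le m'\le M\}.
\end{equation}
It $K$-serves $u$ if some convex combination of $v(u,1),\dots,v(u,M)$ is at most $K\one$. A network is $(M,K)$-hard if no $M$-labelling $K$-serves all the feasible nodes of $G_H$.
\end{definition}

\begin{proposition}\label{embed}
If there is an $(M,K)$-hard network, then there is an elementary model with $N$ criteria that has no $K$-uniform controller with $M$ modes. If the network is safe, the model can be chosen everywhere strictly feasible.
\end{proposition}

The proof is given in the appendix.

For a given labelling, put
\[
p_u(y):=\min_{1\le m\le M}y\cdot v(u,m),\qquad y\in\RR_+^N.
\]
This function is nonnegative, continuous and nondecreasing. Directly from the definitions,
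\begin{eqnarray}
&&p_u(y)\ge\min\{y\cdot c+p_{u'}(y):~(c,u')\mbox{ is an arc of }u\}\quad\mbox{if }u\ne o,\label{bell}\\
&&p_u(y)\le K|y|\quad\mbox{if the labelling $K$-serves }u.\label{serve}
\end{eqnarray}

\subsection{A block that hides a set of criteria}

Fix an integer $k$ with $1\le k\le N/2$, and a number $L>0$. A pair $(S,{\cal T})$ is called \emph{admissible} if $S$ is a $k$-set and $\cal T$ is a family of $k$-sets disjoint from $S$ that contains at least half of all such sets.

Let $u,z\in G_h$. The \emph{block over $(u,z)$} consists of the following nodes:
\begin{itemize}
\item for each $2k$-set $W$, a node $w_W\in G_{h+1}$ whose arcs are $(L\one_T,u)$ for all $k$-sets $T\subset W$, together with the \emph{exit arc} $(0,z)$;
\item for each admissible pair, a node $u_{S,{\cal T}}\in G_{h+2}$ whose arcs are $(0,w_{S\cup T})$, $T\in{\cal T}$.
\end{itemize}
A plan from $u_{S,{\cal T}}$ can choose $T$ at random and then charge $T$, which spreads the cost thinly over all criteria. To imitate it, a controller must still know at $w_{S\cup T}$ which half of $S\cup T$ is $S$.

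\begin{lemma}\label{block}
Suppose a network contains the block over $(u,z)$, and $M\le\frac12e^{k/8}$.
\begin{itemize}
\item[(a)] For every admissible pair, $r(u_{S,{\cal T}})\le r(u)+4kL/N$.
\item[(b)] For every $M$-labelling there is an admissible pair such that, for all $y\in\RR^N_+$ and $\varepsilon>0$,
\begin{equation}\label{gain}
p_{u_{S,{\cal T}}}\Big(y+\frac{\varepsilon}{k}\one_S\Big)\ge\min\Big\{p_u(y)+\frac{\varepsilon L}{4},~p_z(y)\Big\}.
\end{equation}
\end{itemize}
If the exit arcs are omitted from the block, the same assertions hold with $p_z(y)$ replaced by $\infty$.
\end{lemma}

\proof (a) Choose $T$ uniformly from $\cal T$, move to $w_{S\cup T}$, use the arc $(L\one_T,u)$, and continue with a best plan from $u$. A fixed index belongs to at most the fraction $k/(N-k)$ of the $k$-sets disjoint from $S$. Hence it belongs to $T$ with probability at most $2k/(N-k)\le4k/N$.

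(b) By (\ref{lab}), for each $W$ and $m$ we can write
\begin{equation}\label{dec}
v(w_W,m)=q\,(L\omega^{W,m}+v')+(1-q)\,v'',
\end{equation}
where $q\in[0,1]$, $v'\in\conv\{v(u,m')\}_{m'}$ and $v''\in\conv\{v(z,m')\}_{m'}$ depend on $(W,m)$, and
\[
\omega^{W,m}\in\conv\{\one_T:~T\subset W\mbox{ is a $k$-set}\}.
\]
If $q=0$, the vectors $\omega^{W,m}$ and $v'$ are chosen arbitrarily in these sets. Without exit arcs, $q=1$. The $2k$ coordinates of $\omega^{W,m}$ indexed by $W$ lie in $[0,1]$ and have mean $1/2$.

We use Hoeffding's inequality \cite[Thms.~1 and 4]{Hoeffding}: if $Z$ is the sum of $k$ numbers sampled without replacement from a finite population in $[0,1]$ with mean $\mu$, then $P(Z\le k(\mu-t))\le e^{-2kt^2}$ for $t>0$.

Let $(S,T)$ be uniformly distributed over the ordered pairs of disjoint $k$-sets. Given $S\cup T=W$, the set $S$ is a uniform $k$-subset of $W$. Hoeffding's inequality with $t=1/4$ and a union bound show that the event
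\begin{equation}\label{event}
\one_S\cdot\omega^{S\cup T,m}\ge k/4\quad\mbox{for all }m=1,\dots,M
\end{equation}
has probability at least $1-Me^{-k/8}\ge1/2$. So there is an $S$ for which the family $\cal T$ of sets $T$ satisfying (\ref{event}) makes $(S,{\cal T})$ admissible. For $T\in{\cal T}$ and every $m$, (\ref{dec}) and the nonnegativity of all vectors give
\[
\Big(y+\frac\varepsilon k\one_S\Big)\cdot v(w_{S\cup T},m)\ge q\Big(\frac{\varepsilon L}4+p_u(y)\Big)+(1-q)\,p_z(y),
\]
the last term being absent when there are no exit arcs. Now (\ref{gain}) follows from (\ref{bell}). \eop

\section{Bounds on the memory}\label{sec4}

We first find the order of $\ln{\cal M}(N,K)$, and then turn to everywhere strictly feasible models.

\begin{theorem}\label{thm1}
Let $N\ge2$ and $M\ge1$ be integers, and let $K>1$.
\begin{itemize}
\item[(a)] Every model satisfying Condition \ref{cond} has a $K$-uniform controller that consists of at most $(K/(K-1))^{6N}$ deterministic stationary strategies and never changes its mode.
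\item[(b)] If $M\le\frac13\exp\{N/(128K)\}$, then some elementary model has no $K$-uniform controller with $M$ modes.
\item[(c)] If $M<(70(K-1))^{-\lfloor N/2\rfloor/2}$, then some everywhere strictly feasible elementary model has no $K$-uniform controller with $M$ modes.
\end{itemize}
\end{theorem}

\proof (a) We use the following fact, which is \cite[Prop.~3.1(b)]{PZ} applied to rescaled costs; see also \cite{PPTZ}. Under Condition \ref{cond}, for each $\lambda\in(0,\infty)^N$ there is a deterministic stationary strategy $f_\lambda$ with $\lambda\cdot{\cal V}(x,f_\lambda)=\inf_\pi\lambda\cdot{\cal V}(x,\pi)$ for all $x$. If $x$ is feasible, then $\lambda\cdot{\cal V}(x,f_\lambda)\le|\lambda|$, and in particular ${\cal V}(x,f_\lambda)$ is finite.

Let $\beta$ and $q$ be positive integers, and split $\{1,\dots,N\}$ into $n:=\lceil N/\beta\rceil$ groups $I_1,\dots,I_n$ of size at most $\beta$. Let $\cal L$ be the set of vectors $\lambda=q^{-1}\sum_ik_i\one_{I_i}$, where $k_1,\dots,k_n$ are positive integers with sum $q+n$. It has $\binom{q+n-1}{n-1}$ elements, and each satisfies $|\lambda|\le\beta(1+n/q)$.

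For every probability vector $y$ there is $\lambda\in{\cal L}$ with $y\le\lambda$. Indeed, the numbers $\lfloor q\,y\cdot\one_{I_i}\rfloor+1$ have sum at most $q+n$, and can be increased until the sum equals $q+n$. Hence, at a feasible state $x$,
\[
\min_{\lambda\in{\cal L}}y\cdot{\cal V}(x,f_\lambda)\le\beta(1+n/q)\quad\mbox{for all probability vectors }y.
\]
By the minimax theorem for matrix games, some convex combination of the vectors ${\cal V}(x,f_\lambda)$, $\lambda\in{\cal L}$, is at most $\beta(1+n/q)\one$.

Put $\kappa:=K/(K-1)$. If $K\le2$, take $\beta=1$ and $q=\lceil N/(K-1)\rceil$. Since $\kappa\ge2$, the size of $\cal L$ is at most $\binom{q+N}{N}\le(e(\kappa+1))^N\le\kappa^{6N}$. If $K>2$, take $\beta=\lfloor K/2\rfloor\ge K/4$ and $q=n$. Since $\ln\kappa\ge1/K$, the size of $\cal L$ is at most $4^{n-1}\le4^{4N/K}\le\kappa^{6N}$. In both cases $\beta(1+n/q)\le K$.

\medskip
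(b) Let $k$ be the largest integer smaller than $N/(16K)$. Then $M\le\frac13e^{(k+1)/8}\le\frac12e^{k/8}$, and in particular $1\le k\le N/2$. Take the network with $H=2$ formed by the block without exit arcs, with $u=o$ and $L=N/(4k)$. By Lemma \ref{block}(a), all nodes of $G_2$ are feasible. By Lemma \ref{block}(b) with $y=0$ and $\varepsilon=1$, every $M$-labelling has a node of $G_2$ with
\[
p_{u_{S,{\cal T}}}(\one_S/k)\ge L/4=N/(16k)>K.
\]
By (\ref{serve}) the network is $(M,K)$-hard, and Proposition \ref{embed} applies.

\medskip
(c) Put $\nu:=\lfloor N/2\rfloor$ and $\varepsilon:=K-1$. For $t\in[0,1]^\nu$ let
\[
c(t):=(t_1^2,(1-t_1)^2,\dots,t_\nu^2,(1-t_\nu)^2),\qquad y(t):=(1-t_1,t_1,\dots,1-t_\nu,t_\nu),
\]
with a zero appended if $N$ is odd. Then $|y(t)|=\nu$ and $y(t)\cdot(c(s)-c(t))=\|s-t\|_2^2$.

Choose a finite set $\Gamma\subset[0,1]^\nu$ such that every point of the cube is within distance $\sqrt{\varepsilon\nu}$ of $\Gamma$. Let $G_1$ consist of one node $w$ with the arcs $(c(s),o)$, $s\in\Gamma$. Let $G_2$ consist of nodes $u_t$, $t\in\Gamma$, where $u_t$ has the single arc $(\one-c(t),w)$. This network is safe.

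Suppose an $M$-labelling $K$-serves every $u_t$. Each $v(w,m)$ is the expectation of $c(s)$ under a distribution on $\Gamma$; let $s^m$ be the mean of that distribution. By (\ref{serve}), (\ref{bell}) and Jensen's inequality,
\[
(1+\varepsilon)\nu\ge p_{u_t}(y(t))\ge\nu+\min_m\|s^m-t\|_2^2\qquad\forall~t\in\Gamma.
\]
So $M$ balls of radius $2\sqrt{\varepsilon\nu}$ cover the unit cube. A ball of radius $R$ in $\RR^\nu$ has volume at most $(2\pi eR^2/\nu)^{\nu/2}$. Thus $M\ge(8\pi e\varepsilon)^{-\nu/2}\ge(70\varepsilon)^{-\nu/2}$, contrary to the assumption. The network is therefore $(M,K)$-hard, and Proposition \ref{embed} applies. \eop

\begin{corollary}\label{cor}
There is an absolute constant $c>0$ such that, whenever $1<K\le N/300$,
\[
cN\ln\frac K{K-1}\le\ln{\cal M}(N,K)\le6N\ln\frac K{K-1}.
\]
\end{corollary}

\proof The upper bound is Theorem \ref{thm1}(a). By part (b),
\[
\ln{\cal M}(N,K)\ge\frac{N}{128K}-\ln3\ge\frac{N}{250K}.
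\]
This suffices if $K-1\ge10^{-4}$, because then $\ln\frac K{K-1}\le\frac1{K-1}\le\frac{10^4+1}{K}$. If $K-1<10^{-4}$, then $\ln\frac1{70(K-1)}\ge\frac12\ln\frac K{K-1}$, and the lower bound follows from part (c). \eop

The example in Theorem \ref{thm1}(b) relies on the infeasible nodes $w_W$, and Theorem \ref{thm1}(c) says nothing unless $K$ is close to $1$. The main result covers all $K$ with everywhere strictly feasible models.

\begin{theorem}\label{thm2}
Let $K\ge1$, and let $N$ and $M$ be positive integers with
\[
M\le\frac13\exp\left\{\frac{N}{2^{14}K\log_2^2(32K)}\right\}.
\]
Then there is an everywhere strictly feasible elementary model with $N$ criteria that has no $K$-uniform controller with $M$ modes.
\end{theorem}

Let us explain the argument first. The exit arcs make the nodes $w_W$ feasible. They are of no use to the controller in the direction $y$ if $z$ maximizes $p_z(y)$. However, Lemma \ref{block} produces a loss only in the perturbed direction $y+\varepsilon\one_S/k$, in which $z$ need not be the worst node, and $z$ cannot be chosen after $S$. So after one block, $p$ falls short of its maximum over the nodes. If that maximum grows slowly with $y$, the shortfall is proportional to $\varepsilon$. A second block, with the weight $\varepsilon/2$, removes this shortfall and leaves half as much. After $O(\log(2K))$ blocks the shortfall is below $1/2$, while a good plan has spent at most half of its budget. Charging the other half then pushes $p$ above its maximum.

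\medskip
\proof By Proposition \ref{embed}, it is enough to construct a safe $(M,K)$-hard network.

\medskip\noindent\textit{Step 1: parameters.} Put
\[
n:=9+\lceil2\log_2K\rceil,\qquad k:=\Big\lfloor\frac N{512n^2K}\Big\rfloor,\qquad L:=64nK,\qquad H:=8n2^n+2.
\]
The quantity $2^i/(32i+4)$ exceeds $1$ at $i=9$, and from there on it grows by a factor of at least $\sqrt2$ at each step. Hence
\begin{equation}\label{nbig}
2^n>(32n+4)K.
\end{equation}
Since $n\le2\log_2(32K)$, the assumption on $M$ gives $M\le\frac13e^{(k+1)/8}\le\frac12e^{k/8}$. In particular $1\le k\le N/2$, so Lemma \ref{block} is applicable. Also,
\begin{equation}\label{cheap}
4kL/N\le1/(2n).
\end{equation}

\medskip\noindent\textit{Step 2: the network.} Let $\cal C$ be the finite set consisting of $0$, $\frac12\one$ and the vectors $L\one_T$ for all $k$-sets $T$. Starting from $G_0=\{o\}$, for $h<H$ let $G_{h+1}$ have one node for every subset of ${\cal C}\times G_h$ that contains a safe arc. That subset is the set of arcs of the node.

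The network is finite and safe. All its nodes are feasible, so every arc of cost $0$ is safe. This has two consequences. First, the network contains the block over $(u,z)$ for all $u,z\in G_h$ with $h\le H-2$. Second, each $u\in G_h$ with $h<H$ has a \emph{copy} in $G_{h+1}$, whose only arc is $(0,u)$. Passing to the copy preserves $r$ and, by (\ref{bell}), does not decrease $p$.

Suppose, for a contradiction, that an $M$-labelling $K$-serves all nodes of $G_H$. Order the pairs $\xi=(h,y)\in\{0,\dots,H\}\times\RR_+^N$ componentwise, and put
\[
g(\xi):=\max_{u\in G_h}p_u(y),\qquad s(\xi):=|y|+2^{-n}h.
\]
The function $g$ is continuous in $y$. It is nondecreasing in $y$, and also in $h$ because of the copies. By (\ref{serve}),
\begin{equation}\label{gbound}
0\le g(h,y)\le g(H,y)\le K|y|\le Ks(h,y).
\end{equation}

\medskip\noindent\textit{Step 3: points at which $g$ grows slowly.} Call $\xi$ \emph{$\Lambda$-flat} if
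\[
g(\xi')-g(\xi)\le\Lambda\,(s(\xi')-s(\xi))\qquad\forall~\xi'\ge\xi.
\]
By (\ref{gbound}), the point $(0,0)$ is $K$-flat. We claim that, if $\xi$ is $\Lambda$-flat, $K\le\Lambda<\Lambda'$ and $\zeta\ge\xi$, then there is a $\Lambda'$-flat point $\xi'\ge\zeta$ with
\begin{equation}\label{flat}
s(\xi')-s(\xi)\le\frac{\Lambda'}{\Lambda'-\Lambda}\,(s(\zeta)-s(\xi)).
\end{equation}

Indeed, let $\xi'$ maximize $g-\Lambda's$ over the points that are at least $\zeta$. A maximizer exists, because $g-\Lambda's\le(K-\Lambda')s\to-\infty$ as $|y|\to\infty$. It is $\Lambda'$-flat by maximality. Using in turn maximality, monotonicity and the flatness of $\xi$, we get
\[
\Lambda'(s(\xi')-s(\zeta))\le g(\xi')-g(\zeta)\le g(\xi')-g(\xi)\le\Lambda(s(\xi')-s(\xi)),
\]
which rearranges to (\ref{flat}).

\medskip\noindent\textit{Step 4: a chain of blocks.} For $i=0,\dots,n$, put $\varepsilon_i:=2^{1-i}$ and $\Lambda_i:=K(1+i/n)\le2K$. We construct points $\xi_i=(h_i,y_i)$ and nodes $u_i\in G_{h_i}$ such that
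\begin{itemize}
\item[(i)] $\xi_i$ is $\Lambda_i$-flat;
\item[(ii)] $\sum_{j=1}^i\varepsilon_j\le|y_i|$ and $s(\xi_i)\le4n\sum_{j=1}^i\varepsilon_j$;
\item[(iii)] $r(u_i)\le i/(2n)$;
\item[(iv)] $p_{u_i}(y_i)\ge g(\xi_i)-8nK\varepsilon_i$.
\end{itemize}
Note that (ii) implies $s(\xi_i)\le8n$, and hence $h_i\le8n2^n=H-2$.

For $i=0$ take $\xi_0=(0,0)$ and $u_0=o$. Suppose that $\xi_i$ and $u_i$ have been constructed, with $i<n$. Choose $z\in G_{h_i}$ with $p_z(y_i)=g(\xi_i)$. Apply Lemma \ref{block} to the block over $(u_i,z)$, and let $(S,{\cal T})$ be the pair given by its part (b). Put
\[
u':=u_{S,{\cal T}}\in G_{h_i+2},\qquad y':=y_i+\frac{\varepsilon_{i+1}}k\one_S,\qquad\zeta:=(h_i+2,y').
\]
By Lemma \ref{block}(a), (iii) and (\ref{cheap}), we have $r(u')\le(i+1)/(2n)$. Since $\varepsilon_{i+1}L/4=8nK\varepsilon_i$, it follows from (\ref{gain}) and (iv) that
\begin{equation}\label{catch}
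p_{u'}(y')\ge g(\xi_i).
\end{equation}

Next, $s(\zeta)-s(\xi_i)=\varepsilon_{i+1}+2^{1-n}\le2\varepsilon_{i+1}$ and $\Lambda_{i+1}/(\Lambda_{i+1}-\Lambda_i)\le2n$. By Step 3, there is a $\Lambda_{i+1}$-flat point $\xi_{i+1}\ge\zeta$ with
\[
s(\xi_{i+1})-s(\xi_i)\le4n\varepsilon_{i+1}.
\]
This gives (i) and (ii) for $i+1$. As $\xi_i$ is $\Lambda_i$-flat and $\Lambda_i\le2K$, it also gives
\begin{equation}\label{rise}
g(\xi_{i+1})\le g(\xi_i)+8nK\varepsilon_{i+1}.
\end{equation}
Let $u_{i+1}\in G_{h_{i+1}}$ be obtained from $u'$ by taking copies $h_{i+1}-h_i-2$ times. Then (iii) holds for $i+1$. Moreover $p_{u_{i+1}}(y_{i+1})\ge p_{u'}(y')$, so (iv) follows from (\ref{catch}) and (\ref{rise}). The induction is complete.

\medskip\noindent\textit{Step 5: the contradiction.} By (iii), $r(u_n)\le1/2$. So the arc $(\frac12\one,u_n)$ is safe, and it is the only arc of some node of $G_{h_n+1}$. By (ii), $|y_n|\ge1$. Therefore (\ref{bell}) and (iv) yield
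\[
g(h_n+1,y_n)\ge\tfrac12|y_n|+p_{u_n}(y_n)\ge\tfrac12+g(\xi_n)-16nK2^{-n}.
\]
On the other hand, $\xi_n$ is $2K$-flat, so $g(h_n+1,y_n)\le g(\xi_n)+2K2^{-n}$. Together these inequalities give $2^n\le(32n+4)K$, which contradicts (\ref{nbig}). The network is thus $(M,K)$-hard. \eop

\section{Conclusion}\label{sec5}

With the initial state fixed, a constrained impulse control problem satisfying Condition \ref{cond} needs no memory. To serve all feasible initial states within a factor $K$, where $1<K\le N/300$, the number of bits that is necessary and sufficient in the worst case is of order $N\ln(K/(K-1))$. Changing modes, randomizing along the trajectory and counting impulses save at most a constant factor in this number, compared with a lottery over minimizers of weighted sums. Strict feasibility of all states saves at most a factor of order $\log^2(32K)$, provided $N$ exceeds a large constant times $K\log^2(32K)$.

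We do not know whether this logarithmic factor is necessary. The constants have not been optimized, and the network used for Theorem \ref{thm2} is finite but extremely large. It would be interesting to find the smallest model with the same property.

\appendix
\section{Realization of a network by a flow on the half-line}

This appendix contains the proof of Proposition \ref{embed}.

\medskip\noindent\textit{Constants.} Let the network be $(M,K)$-hard. The $M$-labellings form a compact set, being parametrized continuously by the coefficients of the convex combinations in (\ref{lab}). The least factor with which a labelling serves all feasible nodes of $G_H$ is a continuous function of the labelling. Its minimum $K'$ therefore satisfies $K'>K$. Choose $\gamma\in(K/K',1)$ and $\delta>0$ with $\rho:=\gamma+\delta H<1$. Let $D$ exceed by $1$ the largest component of the cost of any path in the network.

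\medskip\noindent\textit{The model.} Number the arcs of all nodes as $(c_i,u_i')$, $i=0,\dots,R-1$, so that the arcs of each node are consecutive. If the network is safe, let the last arc of each node be safe. Place a node $u\ne o$ at the point $x_u\in[0,\infty)$ equal to the number of its first arc, and put $x_o:=R$. To the arc $i$ assign the intervals
\[
P_i:=[i,i+\tfrac12]\subset U_i:=[i-\tfrac18,i+\tfrac58]\cap[0,\infty).
\]
The closed intervals $U_i$ are pairwise disjoint. Hence there are bounded smooth mappings on ${\bf X}=[0,\infty)$ with the following properties, where we omit the only impulse from the notation:
\begin{itemize}
\item $l\ge0$, and $l=x_{u_i'}$ on $U_i$;
\item $C^I=\gamma c_i+\delta\one$ on $P_i$, $C^I\ge\gamma c_i+\delta\one$ on $U_i$, and $C^I=D\one$ outside $\bigcup_iU_i$;
\item $C^g\ge0$, $\int_{P_i}C^g(x)\,dx=D\one$ whenever $i$ is the last arc of a node, and $C^g=0$ outside these intervals.
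\end{itemize}
With $\phi(x,t)=x+t$, this is an elementary model.

\medskip\noindent\textit{Feasibility.} Let $i$ be an arc of $u$. From $x_u$, one can wait at no cost until the point $i$ is reached and then apply the impulse. This costs $\gamma c_i+\delta\one$ and leads to $x_{u_i'}$. From $x_o$, waiting forever is free. Every plan from $u$ is therefore reproduced by a strategy. If the plan costs at most $\one$, the strategy costs at most $\rho\one$. In particular, $x_u$ is a feasible state whenever $u$ is a feasible node.

Now let the network be safe, and let $i$ be the last arc of a node $u$. From $x\in[x_u,i]$ one can wait for free until the point $i$ and apply the impulse there. From $x\in P_i$ one can apply it at once. In both cases the safe arc $i$ is used, and a suitable continuation gives a total cost of at most $\rho\one$. From $x\in(i+\frac12,i+1)$ one reaches the position $i+1$ of the next node for free, and proceeds as from there. From $x\ge R$, waiting forever is free. So the model is everywhere strictly feasible.

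\medskip\noindent\textit{From a controller to a labelling.} Consider the state $x_u$ with $u\ne o$. Say that the waiting time $\theta$ \emph{selects} the arc $i$ of $u$ if $x_u+\theta\in U_i$. Such an action costs at least $\gamma c_i$ and leads to $x_{u_i'}$. An action that selects no arc of $u$ costs at least $D\one$. Indeed, either the impulse is applied outside $\bigcup_iU_i$, or the flow crosses the whole interval $P_i$ of the last arc of $u$. The latter case includes $\theta=\infty$.

Let $\sigma$ be a controller with $M$ modes. For $u\in G_h$, let $F(u,m)$ be its expected total cost from step $H-h+1$ onwards, given that this step begins at the state $x_u$ in mode $m$. Define a labelling recursively as follows. For $h\ge1$, draw $(\theta,m')$ from $\sigma_{H-h+1}(\cdot\,|x_u,m)$. Let $i$ be the arc of $u$ selected by $\theta$, or the first arc of $u$ if none is selected. Put
\[
v(u,m):=E\,[c_i+v(u_i',m')].
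\]

We show by induction on $h$ that $F(u,m)\ge\gamma v(u,m)$. For $h=0$ this is trivial. Let $h\ge1$, and condition on $(\theta,m')$. If an arc is selected, the total cost is at least
\[
\gamma c_i+F(u_i',m')\ge\gamma(c_i+v(u_i',m')).
\]
Otherwise it is at least $D\one$. This also dominates $\gamma(c_i+v(u_i',m'))$, because $c_i+v(u_i',m')$ is a convex combination of costs of paths. Taking expectations completes the induction.

For $u\in G_H$ we have $F(u,m)={\cal V}(x_u,m,\sigma)$. If $\sigma$ were $K$-uniform, the labelling $v$ would $(K/\gamma)$-serve every feasible node of $G_H$. This is impossible, since $K/\gamma<K'$. \eop

\begin{remark}
{\rm The auxiliary model in \cite{PZ} adds the elapsed time to the state. The controllers of Definition \ref{defc} do not observe it. The lower bound of Corollary \ref{cor} remains valid if they do, by the following realization, which satisfies Condition \ref{cond} but is not elementary.

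Let the states be pairs $(u,\tau)$, where $u$ is a node and $\tau\ge0$, and let $\phi((u,\tau),t)=(u,\tau+t)$. Let $\bf A$ be the finite set of all arcs, the impulse $i$ leading to $(u_i',0)$. Its cost is $c_i$ if $\tau=0$ and $i$ is an arc of $u$, and $D\one$ otherwise. The running cost rate is $\one$ if $u\ne o$ and $0$ if $u=o$. Plans are reproduced exactly by simultaneous impulses. At $(u,0)$ with $u\ne o$, every action other than the immediate use of an arc of $u$ costs at least $D\one$, and the elapsed time is $0$ until such an action is taken. The last part of the proof above therefore applies with $\gamma=1$ and with the kernels evaluated at elapsed time $0$. We make no such claim for Theorem \ref{thm2}.}
\end{remark}

\end{document}
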